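# Sharp Update Tolerances for the Projected Structured BFGS Method for Constrained Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected structured BFGS exact penalty method updates its matrix only when the normal part of a step is less than $\eta\omega_k$ times the tangential part. The existing theory takes $\omega_k$ summable. We determine which sequences guarantee both local two-step contraction and two-step Q-superlinear convergence. We consider unit steps near a regular solution with at least two degrees of freedom, small $\eta$, and nonincreasing $\omega_k$ with $\inf\omega_{k+1}/\omega_k>0$. Let $C$ be the tangential–normal block of the Lagrangian Hessian, and let $D$ be this block without its Gauss–Newton term. Over all problems with given $C$ and $D$, there are exactly four cases. If $D=0$, no decay is needed. If $D=\kappa C\ne0$ with $|\kappa|<1$, the condition is $\omega_k\to0$, with no summability of any order. If $D=\pm C\neq0$, it is $\sum\omega_k^3<\infty$. Otherwise it is $\sum\omega_k^2<\infty$. Necessity is shown by $C^\infty$ examples.

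**Keywords:** Constrained nonlinear least squares; Exact penalty methods; Structured secant updates; Update criteria; Two-step superlinear convergence

## 1. Introduction

Our setting is the constrained nonlinear least squares problem

$$\min\ \tfrac12\|F(x)\|^2\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\quad c_i(x)\ge0\ (i\in\mathcal I),$$

treated through the exact penalty function

$$\psi(x)=\tfrac\mu2\|F(x)\|^2+\sum_{i\in\mathcal E}|c_i(x)|-\sum_{i\in\mathcal I}\min(0,c_i(x)).$$

Mahdavi-Amiri and Bartels [9] minimize $\psi$ with the horizontal and vertical steps of Coleman and Conn [4]. They compute the Gauss–Newton part of the projected Hessian and approximate the rest by secant updates. A step has a tangential part $s_k$ and a normal part $q_k$, and the latter contaminates the secant equation. Following Nocedal and Overton [11], the update is therefore made only if

$$\|q_k\|<\eta\,\omega_k\|s_k\|.\tag{1}$$

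Mahdavi-Amiri and Bidabadi [10] take $\omega_k=(k+1)^{-1.01}$ and give two-step superlinear convergence results for the structured BFGS, DFP and PSB formulas. These results are extended to the convex Broyden family in [2]. The summability of $\omega_k$ is used to add up bounded deterioration inequalities.

We ask how much decay the test really needs, and whether the least squares structure affects the answer. For BFGS we settle both questions. The answer is governed by two cross blocks $C$ and $D$, defined in (6). A normal step $q$ puts an error $Dq$ into the secant vector and an error $Cq$ into the next reduced gradient. The first error damages the matrix. The second must be cancelled by the matrix error along the present step, or else followed by the next step. In either event an update can repair the matrix in that direction.

If $D=\kappa C$ with $|\kappa|<1$, the repair outweighs the damage, and $\omega_k$ may tend to zero arbitrarily slowly. This is the main positive result. For a general pair $(C,D)$ the damage can win, and the critical exponent is $1/2$.

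Other tests compare the normal step with an earlier step (Gilbert [7]) or with the measured curvature (Xie and Byrd [12]). We know of no earlier necessary condition on $\omega_k$ in (1). It is known that the trace–determinant function of Byrd and Nocedal [3] absorbs square-summable secant errors; see An [1]. Our sufficiency proof in the general case is that argument. The weaker conditions need different potentials, which couple two consecutive steps. Our examples use flat perturbations of a model problem, a device also used by Liu, Li and Wen [8].

We state the algorithm in §2 and collect properties of the update in §3. The classification is stated in §4, where sufficiency is proved. Necessity is proved in §5, and §6 concludes.

## 2. Exact Penalty Algorithm

Let $x^*\in\mathbb R^n$ be a minimizer of $\psi$. Let $c$ collect its $t\ge1$ active constraints, and put $d=n-t$. Let $\chi$ be the sum of the penalty terms of the violated constraints, and put $f=\frac\mu2\|F\|^2+\chi$.

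The columns of $G(x)$ and $N(x)$ are the gradients of the components of $F$ and $c$. The matrix $[Y(x)\ Z(x)]$ is orthogonal, with $N^TZ=0$. We write

$$g=Z^T\nabla f,\qquad Q=\mu Z^TGG^TZ,\qquad \lambda=(N^TN)^{-1}N^T\nabla f .$$

A subscript $k$ denotes evaluation at $x_k$, and $e_k=x_k-x^*$.

**Algorithm 1: The local phase.**

**Step 0:** Choose $x_0$ and a symmetric $A_0$. Set $B_0=A_0+Q_0$ and $k=0$.

**Step 1:** Set $x_{k+1}=x_k+h_k+v_k$, where
$$h_k=-Z_kB_k^{-1}g_k,\qquad v_k=-N_k(N_k^TN_k)^{-1}c(x_k+h_k).$$

**Step 2:** Set $s_k=Z_{k+1}^T(x_{k+1}-x_k)$, $q_k=Y_{k+1}^T(x_{k+1}-x_k)$ and
$$y_k=Z_{k+1}^T\big[\mu(G_{k+1}-G_k)F_{k+1}+\nabla\chi_{k+1}-\nabla\chi_k+N_k\lambda_k\big].$$

**Step 3:** If (1) holds, call the step *accepted* and set
$$B_{k+1}=\mathrm{BFGS}(A_k+Q_{k+1},\,s_k,\,y_k+Q_{k+1}s_k),\qquad A_{k+1}=B_{k+1}-Q_{k+1}.$$
Otherwise call it *skipped*, and keep $A_k$ and $B_k$. Increase $k$ and go to Step 1.

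**Remarks:** *This is the local iteration of [10], with the structured update of [5]. Acceptance refers only to the matrix update, since the unit step is always taken. Global steps and the sufficient decrease test are not part of our analysis. A run that reaches $x^*$ stays there.*

## 3. Structured Secant Update Formulas

The update is

$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.$$

For a unit vector $u$, split $z=z_1u+z_\perp$ and define

$$T_u(z)=\frac{(u+z)(u+z)^T}{1+z_1}-uu^T=z_1uu^T+uz_\perp^T+z_\perp u^T+\frac{z_\perp z_\perp^T}{1+z_1}.\tag{2}$$

Note that $T_u(z)u=z$. For symmetric $E$ with $I+E\succ0$, put $\hat E=E-T_u(Eu)$. Then $\hat Eu=0$ and

$$\mathrm{BFGS}(I+E,u,u+p)=I+\hat E+T_u(p).\tag{3}$$

Let $\varphi(x)=x-\log(1+x)$. Let $\varphi_1(E)\ge\dots\ge\varphi_d(E)$ be the values of $\varphi$ at the eigenvalues of $E$, and put $\varphi_{d+1}=0$. Set

$$\Phi_j=\varphi_1+\dots+\varphi_j,\qquad \Phi_0=0,\qquad \Phi=\Phi_d .$$

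Thus $\Phi$ is the function of [3]. All these functions are Lipschitz for $\|E\|\le\frac12$.

**Lemma 1.** *We have $\|\hat E\|\le\|E\|$ and $\varphi_j(\hat E)\le\varphi_j(E)$ for all $j$. For $\|z\|\le\frac14$,*

$$\Phi(\hat E+T_u(z))-\Phi(\hat E)=\varphi(z_1)+\frac{\|z_\perp\|^2}{1+z_1}\in\big[\tfrac14\|z\|^2,\ 2\|z\|^2\big].\tag{4}$$

*Proof.* The first assertions go back to Fletcher [6]. The matrix $I+\hat E-uu^T$ is positive semidefinite and annihilates $u$. It is obtained from $I+E$ by subtracting a positive semidefinite matrix of rank one. By interlacing, each nonzero eigenvalue of $\hat E$ lies between $0$ and an eigenvalue of $E$, and these eigenvalues of $E$ can be chosen with distinct indices.

For (4), observe that adding $T_u(z)$ to $I+\hat E$ increases the trace by $z_1+\|z_\perp\|^2/(1+z_1)$ and multiplies the determinant by $1+z_1$. ∎

The next lemma localizes (4) to a separated group of eigenvalues.

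**Lemma 2.** *For each $\tau>0$ there are $\beta,K_\tau>0$ with the following property. Let $X$ be symmetric, with*

$$\|X\|\le\tfrac14,\qquad Xu=0,\qquad \varphi_j(X)\ge\tau/2,\qquad \varphi_{j+1}(X)\le\tau/4 .$$

*Let $\Pi(z)$ be the spectral projector of $X+T_u(z)$ for the $j$ largest values of $\varphi$, and put $\Pi=\Pi(0)$. Then, for $\|z\|\le\beta$,*

$$\|\Pi(z)-\Pi\|\le K_\tau\|\Pi z\|,\qquad \big|\Phi_j(X+T_u(z))-\Phi_j(X)-\|\Pi z\|^2\big|\le K_\tau\|z\|\,\|\Pi z\|^2.\tag{5}$$

*Proof.* The two groups of eigenvalues of $X$ are at distance at least $\tau/4$. Hence $\Pi(z)$ and $\Gamma(z)=\Phi_j(X+T_u(z))-\Phi_j(X)$ are smooth near $0$, with derivatives bounded in terms of $\tau$.

We have $\Pi u=0$. If $\Pi z=0$, then $T_u(z)\Pi=0$, so $\Pi(z)=\Pi$ and $\Gamma(z)=0$. This gives the first bound. Conjugation by $I-2\Pi$ shows that $\Gamma$ is even in the variable $\Pi z$.

Now let $z=\Pi z$. Only the eigenvalues on the invariant subspace $\mathbb Ru+\operatorname{range}\Pi$ move. There $0$ is a simple eigenvalue of $X$, and it moves by $O(\|z\|^2)$ because $u^TT_u(z)u=0$. So (4) gives $\Gamma(z)=\|z\|^2+O(\|z\|^4)$.

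Thus $\Gamma(z)-\|\Pi z\|^2$ vanishes with its gradient on $\{\Pi z=0\}$, and its Hessian vanishes at $0$. Taylor's formula in $\Pi z$ gives the second bound. ∎

## 4. Local Convergence

Put

$$S=\mu\sum_iF_i\nabla^2F_i+\nabla^2\chi-\sum_i\lambda_i\nabla^2c_i,\qquad W=\mu GG^T+S .$$

With all quantities evaluated at $x^*$, define

$$A^*=Z^TSZ,\qquad B^*=Z^TWZ,\qquad C=Z^TWY,\qquad D=Z^TSY.\tag{6}$$

**Assumptions:**

(A1) $F$, $\chi$ and $c$ have Lipschitz second derivatives near $x^*$. Moreover $c(x^*)=0$, $g(x^*)=0$, and $N(x^*)$ has full column rank.

(A2) $Y$ and $Z$ are Lipschitz near $x^*$.

(A3) $B^*$ is positive definite.

A *schedule* is a positive nonincreasing sequence with $\omega_0=1$ and $\vartheta:=\inf\omega_{k+1}/\omega_k>0$. Given $\varepsilon,\delta>0$, a run is *admissible* if $\|e_0\|\le\varepsilon$ and $\|A_0-A^*\|\le\delta$.

A schedule is *safe* for a problem if, for each $r\in(0,1)$, there are $\eta\in(0,1]$ and $\varepsilon,\delta>0$ such that every admissible run is well defined and satisfies

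$$\|e_{k+1}\|\le r\|e_{k-1}\|\quad(k\ge1),\qquad \|e_{k+1}\|=o(\|e_{k-1}\|).$$

These are the two conclusions of Theorem 3 in [10].

**Theorem 3.** *Let $d\ge2$ and $C,D\in\mathbb R^{d\times t}$. A schedule is safe for all problems that satisfy (A1)–(A3) and have these $C$ and $D$ if and only if it meets the condition in the table.*

| Case | Cross blocks | Condition |
|---|---|---|
| (a) | $D=0$ | none |
| (b) | $D=\kappa C\ne0$ with $-1<\kappa<1$ | $\omega_k\to0$ |
| (c) | $D=\pm C\ne0$ | $\sum\omega_k^3<\infty$ |
| (d) | all other pairs | $\sum\omega_k^2<\infty$ |

*When the condition holds, every sufficiently small $\eta$ may be used. When it fails, there is a $C^\infty$ problem with these $C$ and $D$ for which the schedule is not safe.*

Case (a) includes zero-residual problems with no violated constraints. Case (b) can arise from sparsity. Suppose that the only constraint is an active bound on a variable that shares residuals with just one other variable, as in a chained function. Then $C$ and $D$ are multiples of the same coordinate vector, and (b) holds whenever $0<\|D\|<\|C\|$.

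We now prove sufficiency. Constants $K$, and those in $O(\cdot)$, depend only on the problem and the schedule. Put $R=(B^*)^{1/2}$ and $E_k=R^{-1}B_kR^{-1}-I$. At an accepted step define

$$u_k=\frac{Rs_k}{\|Rs_k\|},\qquad a_k=E_ku_k,\qquad b_k=\frac{R^{-1}Cq_k}{\|Rs_k\|},\qquad p_k=\frac{R^{-1}Dq_k}{\|Rs_k\|},$$

$$\hat E_k=E_k-T_{u_k}(a_k),\qquad \xi_k=\frac{\|e_k\|}{\eta\,\omega_{k+1}}+\|e_{j(k)}\|.$$

Here $j(k)-1$ is the preceding accepted step, and $j(k)=0$ if there is none. At a skipped step, set the four vectors and $\xi_k$ to zero, and put $T_0=0$ and $\hat E_k=E_k$. In all cases

$$\theta_k:=\|b_k\|+\|p_k\|\le K\eta\omega_k.$$

In Lemmas 4–6 we assume that $\|e_k\|$, $\|E_k\|$, $\|E_{k+1}\|$, $\theta_k$ and $\xi_k$ are at most a sufficiently small constant $\delta_0$.

**Lemma 4.** *We have $\|e_{k+1}\|\le K\|e_k\|$, $\|q_{k+1}\|\le K\|e_k\|^2$, and*

$$\|e_{k+2}\|\le K\big(\|E_{k+1}Rs_{k+1}\|+\|e_k\|^2\big),\tag{7}$$

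$$E_{k+1}=\hat E_k+T_{u_k}(p_k)+O(\xi_k),\tag{8}$$

$$a_k-b_k=\rho_k(u_{k+1}+a_{k+1})+O(\xi_k),\qquad 0\le\rho_k\le K(\|a_k-b_k\|+\xi_k).\tag{9}$$

*The bound on $e_{k+1}$ and relation (8) do not use the assumption on $E_{k+1}$.*

*Proof.* With $Y,Z,N$ taken at $x^*$ and $e=x-x^*$, Taylor's theorem gives

$$g(x)=B^*Z^Te+CY^Te+O(\|e\|^2),\qquad c(x)=N^Te+O(\|e\|^2).$$

Hence $\|e\|\asymp\|g(x)\|+\|c(x)\|$. Since $h_k\perp v_k$ and $c(x_k+h_k)=c(x_k)+O(\|e_k\|^2)$, we obtain

$$\|x_{k+1}-x_k\|\asymp\|e_k\|,\qquad c(x_{k+1})=O(\|e_k\|^2),\qquad \|q_k\|\le K(\|c(x_k)\|+\|e_k\|^2).$$

These give the first two bounds. Up to terms $O(\|e_k\|^2)$, we also have

$$g_k=-B_ks_k,\qquad g_{k+1}=Cq_k-(B_k-B^*)s_k,\qquad y_k+Q_{k+1}s_k=B^*s_k+Dq_k.\tag{10}$$

The last relation uses $Z_{k+1}^TN_k=-Z_{k+1}^T(N_{k+1}-N_k)$. The middle relation, at index $k+1$, gives (7).

At a skipped step, (8) and (9) are trivial with $\rho_k=0$. At an accepted step, $\|s_k\|\asymp\|e_k\|$ and

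$$A_k+Q_{k+1}-B_k=Q_{k+1}-Q_{j(k)}=O(\xi_k).$$

So (8) follows from (3), (10) and the invariance of BFGS under scaling by $R$.

For (9), equate the expression for $g_{k+1}$ in (10) with $-B_{k+1}s_{k+1}+O(\|e_k\|^2)$, and multiply by $R^{-1}/\|Rs_k\|$. If step $k+1$ is accepted, take $\rho_k=\|Rs_{k+1}\|/\|Rs_k\|$. Its bound follows from $\|u_{k+1}+a_{k+1}\|\ge\frac12$. If step $k+1$ is skipped, then $\|s_{k+1}\|\le K\|e_k\|^2/(\eta\omega_{k+1})$, and we take $\rho_k=0$. ∎

**Lemma 5.** *For all $C$ and $D$,*

$$\Phi(E_{k+1})\le\Phi(E_k)-\tfrac14\|a_k\|^2+2\|p_k\|^2+K\xi_k.\tag{11}$$

*If $D=\pm C$, put $\Theta(E)=\operatorname{tr}|E|^3$, $\sigma=1/(24\sqrt d)$ and $U_k=\Theta(E_k)-\sigma\|a_k\|^3$. Then $U_k\ge\frac12\Theta(E_k)$ and*

$$U_{k+1}\le U_k-\sigma\|a_k\|^3+K(\theta_k^3+\xi_k).\tag{12}$$

*Proof.* Inequality (11) follows from (4) and (8). The lower bound on $U_k$ follows from $\|a_k\|\le\|E_k\|$. Inequality (12) is trivial at a skipped step. At an accepted step we drop the index $k$.

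For scalars, $|x|^3-|x'|^3-3x'|x'|(x-x')\ge\frac12|x-x'|^3$. Apply this to the pairs of eigenvalues of two symmetric matrices $E$ and $X$, weighted by the squared inner products of their eigenvectors. This is Klein's argument. The weights sum to $d$, so Jensen's inequality gives

$$\Theta(E)\ge\Theta(X)+3\operatorname{tr}\big[X|X|(E-X)\big]+\frac{\|E-X\|_F^3}{2\sqrt d}.\tag{13}$$

Take $X=\hat E+T_u(b)$, so that $Xu=b$ and $\|X-E_{k+1}\|\le K(\theta+\xi)$. We claim that

$$\Theta(E_{k+1})\le\Theta(X)+K(\theta^3+\xi).\tag{14}$$

If $D=C$, this follows from (8). If $D=-C$, let $X'$ be the conjugate of $\hat E+T_u(-b)$ by $I-2uu^T$. By (2),

$$X'-X=-2(u^Tb)uu^T+O(\theta^3),\qquad \|X'u\|=\|b\|.$$

By convexity, $\Theta(X')-\Theta(X)\le3\operatorname{tr}[X'|X'|(X'-X)]\le K\theta^3$, and (14) follows.

Now put $r=a-b$, $y=u+b$ and $m=\|a\|+\|a_{k+1}\|+\theta$. Then

$$E-X=\frac{ry^T+yr^T+rr^T}{u^T(y+r)}-\frac{(u^Tr)\,yy^T}{u^Ty\;u^T(y+r)}.$$

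We have $Xy=(I+X)b=O(\theta)$. By (9), $E_{k+1}r=\rho(I+E_{k+1})a_{k+1}+O(\xi)$, so $\|Xr\|\le K(m^2+\xi)$. Since $|v^TX|X|w|\le\|Xv\|\,\|Xw\|$ for all $v,w$, the trace term in (13) is $O(m^2\theta+m^4+\xi)$.

Also $(E-X)u=r$, so $\|E-X\|_F^3\ge\frac14\|a\|^3-\theta^3$. Thus (13) and (14) give

$$\Theta(E_{k+1})\le\Theta(E)-3\sigma\|a\|^3+K(m^2\theta+m^4+\xi).$$

For small $\delta_0$, Young's inequality bounds $K(m^2\theta+m^4)$ by $\sigma(\|a\|^3+\|a_{k+1}\|^3)+O(\theta^3)$. This proves (12). ∎

In case (b), the errors $\theta_k$ must disappear from the inequality altogether. We achieve this with a potential that ignores all eigenvalues below a spectral gap, and that selects the gap itself.

**Lemma 6.** *Suppose that $D=\kappa C$ with $|\kappa|<1$. For each $\tau>0$ there are constants $\zeta,K'>0$, independent of the run, and numbers $V_k$ such that*

$$\max\{0,\tfrac12\Phi(E_k)-d\tau\}\le V_k\le\Phi(E_k)$$

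*and the following holds. Whenever $\theta_k+\xi_k\le\zeta$, either*

(i) $V_{k+1}\le V_k-\zeta$, *or*

(ii) $V_{k+1}\le V_k+K'\xi_k$ *and* $\|a_k\|^2\le K\tau$.

*The constant $K$ does not depend on $\tau$.*

*Proof.* Put $\gamma=(1+\kappa^2)/2$ and $\tau_1=\tau$. Choose $\tau_2,\dots,\tau_{d+1},\zeta$ in this order, each sufficiently small in terms of its predecessor. Define

$$V_{k,j}=\gamma\Phi_j(E_k)+(1-\gamma)\Phi_j(\hat E_k)-(\tau_1+\dots+\tau_j),\qquad V_k=\max_{0\le j\le d}V_{k,j}.$$

The stated bounds on $V_k$ follow from Lemma 1.

Let $j$ attain the maximum at index $k+1$. For $i=k,k+1$ put $L_i=\Phi_j(E_i)-\Phi_j(\hat E_i)\ge0$, and put $\Gamma=\Phi_j(E_{k+1})-\Phi_j(\hat E_k)$. Then

$$V_{k+1}-V_k=\Gamma-\gamma L_k-(1-\gamma)L_{k+1}-(V_k-V_{k,j}).\tag{15}$$

By (8), $\Gamma\le K\zeta\le\tau_{d+1}$. Suppose that (i) fails. Then each of the three nonnegative terms subtracted in (15) is at most $2\tau_{d+1}$.

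*There is a gap at $j$.* For $j<d$, comparing $V_{i,j+1}$ with $V_{i,j}$ gives $\varphi_{j+1}(E_i)\le6\tau_{j+1}$ for $i=k,k+1$. This is trivially true for $j=d$. By (4),

$$\tfrac14\|a_i\|^2\le\Phi(E_i)-\Phi(\hat E_i)\le L_i+6d\tau_{j+1}\le K\tau_{j+1}.\tag{16}$$

This gives the bound on $a_k$ in (ii). If $j=0$, then $V_{k+1}=0\le V_k$ and we are done.

Let $j\ge1$. Comparing $V_{k+1,j}$ with $V_{k+1,j-1}$ gives $\varphi_j(E_{k+1})\ge\tau_j$. By (8) and (16), both $\hat E_k$ and $\hat E_{k+1}$ lie within $K\sqrt{\tau_{j+1}}$ of $E_{k+1}$. Hence Lemma 2 applies to both, with $\tau=\tau_j$. At a skipped step we need it only for $z=0$, where it is trivial.

*The losses pay for the gain.* Let $\Pi$ and $\Pi'$ be the projectors of $\hat E_k$ and $\hat E_{k+1}$. Write $K_j$ for constants that depend on $\tau_j$. Write $\epsilon$ for quantities bounded by $K_j\sqrt{\tau_{j+1}}$, which are as small as we please. Since

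$$\hat E_k+T_{u_k}(p_k)=\hat E_{k+1}+T_{u_{k+1}}(a_{k+1})+O(\xi_k),$$

the first bound in (5), and the Lipschitz continuity of separated projectors, give

$$\|\Pi-\Pi'\|\le K_j\big(\|\Pi p_k\|+\|\Pi'a_{k+1}\|+\xi_k\big).$$

Because $\Pi'u_{k+1}=0$, we have

$$\|\Pi(u_{k+1}+a_{k+1})\|\le\|\Pi'a_{k+1}\|+2\|\Pi-\Pi'\|.$$

Apply $\Pi$ to (9), and use $p_k=\kappa b_k$ and $\rho_k\le K\sqrt{\tau_{j+1}}$. This yields

$$\|\Pi p_k\|\le|\kappa|\,\|\Pi a_k\|+\epsilon\big(\|\Pi p_k\|+\|\Pi'a_{k+1}\|\big)+K_j\xi_k.$$

The second bound in (5) gives

$$\Gamma\le(1+\epsilon)\|\Pi p_k\|^2+K\xi_k,\qquad L_k\ge(1-\epsilon)\|\Pi a_k\|^2,\qquad L_{k+1}\ge(1-\epsilon)\|\Pi'a_{k+1}\|^2.$$

Therefore

$$\Gamma\le(\kappa^2+\epsilon)L_k+\epsilon L_{k+1}+K_j\xi_k .$$

Since $\kappa^2<\gamma<1$, identity (15) now gives (ii). ∎

*Proof of sufficiency in Theorem 3.* Fix $r$. By (7), there is $\delta_1\in(0,\delta_0/2]$ with the following property. If $\varepsilon$ is small and $\|E_i\|\le\delta_1$ for $i\le k$, then

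$$\|e_{i+1}\|\le\min\{r,\vartheta^2/4\}\,\|e_{i-1}\|\qquad(1\le i\le k).$$

It follows that $\|e_i\|\le K\varepsilon(\vartheta/2)^i$ for $i\le k+1$. Since $\omega_i\ge\vartheta^i$, and the indices $j(i)$ are distinct, we get $\sum_{i\le k}\xi_i\le K\varepsilon/\eta$.

For small $\eta$ and $\varepsilon/\eta$, relation (8) gives $\|E_{k+1}\|\le\delta_0$. So the lemmas apply to all steps up to $k$. We sum (11) in cases (a) and (d), and (12) in case (c). In case (b) we sum the inequalities of Lemma 6, with $\tau$ small in terms of $\delta_1$. In every case we obtain $\|E_{k+1}\|\le\delta_1$, provided that $\delta$, $\eta$ and then $\varepsilon$ are small enough. These choices do not depend on $k$. By induction, the run is well defined, the contraction holds, and $\sum\xi_k<\infty$.

Next we show that $a_k\to0$. In cases (a), (c) and (d), this follows by summing (11) or (12). In case (b), fix any $\tau>0$. Since $\theta_k+\xi_k\to0$, Lemma 6 applies for all large $k$. Alternative (i) occurs only finitely often, because $V_k\ge0$ and $\sum\xi_k<\infty$. Hence $\limsup\|a_k\|^2\le K\tau$, and $\tau$ is arbitrary.

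Finally, $\|E_kRs_k\|$ is at most $K\|a_k\|\,\|e_{k-1}\|$ at an accepted step. At a skipped step it is at most $K\|e_{k-1}\|^2/(\eta\omega_k)$. Both are $o(\|e_{k-1}\|)$, and (7) completes the proof. ∎

**Corollary 7.** *For $\varrho\geq 0$, the schedule $(k+1)^{-\varrho}$ is safe for all problems satisfying (A1)–(A3) with $d\geq2$ if and only if $\varrho>1/2$. If the term $\mu Z_{k+1}^TG_{k+1}G_{k+1}^TY_{k+1}q_k$ is added to $y_k$, then $\varrho>1/3$ suffices.*

*Proof.* The first statement is Theorem 3. The added term replaces $D$ by $C$ in (10), so the sufficiency proof for case (a) or (c) applies. ∎

## 5. Counterexamples

Throughout this section, $\mu=1$, $\chi=0$, $x=(z,w)\in\mathbb R^d\times\mathbb R^t$ and $x^*=0$. We start from the equality constrained model

$$c(x)=w,\qquad F(x)=\big(z+(C-D)w,\ \ 1+z^TDw,\ \ z\wedge Dw\big),$$

where $z\wedge Dw$ lists the $2\times2$ minors of $[z\ Dw]$. The model has $B^*=I$, $A^*=0$ and the prescribed cross blocks. With $\nu=1+\|Dw\|^2$, it satisfies $Q=\nu I$ and $g=\nu z+Cw$.

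Say that a step has *type* $(u,m)$ if $(s,q)=\ell(u,m)$ with $\|u\|=1$ and $\ell\ne0$. The step passes (1) exactly when $\|m\|<\eta\omega_k$. If $B=A+Q$, it leads to $(z_+,0)$, and

$$z_+=\ell\nu^{-1}(Cm-Au),\qquad A_+=A-T_u(Au)+T_u(Dm)\quad\text{if accepted}.\tag{17}$$

Suppose that $z\neq0$ is an eigenvector of $A$. Then the run from $(z,0)$ reaches the origin in at most two accepted steps. These steps replace that eigenvalue by $0$ and leave the others unchanged.

**Perturbations.** We prolong such terminating runs by perturbing the problem in small balls about iterates. Each ball misses the origin and all other points evaluated so far. Later iterates are placed so close to the origin that all earlier balls miss them.

We give the $i$th perturbation $C^i$ norm at most $2^{-i}$, so the sum is $C^\infty$ and flat at $0$. Thus (A1), (A3), $C$ and $D$ are preserved. For (A2), take $Z$ and $Y$ to be the polar factors of the projections of the $z$ and $w$ coordinate frames onto the tangent and normal spaces. Countably many runs can be prolonged, in any order, within one problem.

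We work in $P\times M$, where $\dim P\le2$ and $CM,DM\subset P$. Perturbations depend only on the components in $P\times M$. They take values in $P$ for the first block of $F$, and in $M$ for $c$.

At points of $P\times M$, the directions in $P^\perp$ are tangent to the constraints. The derivatives of $F$ along them are orthogonal to the span of $F(P\times M)$. Hence $Q$ is block diagonal and $g,y\in P$. A run that starts in $P\times M$, with $A_0$ supported on $P$, keeps this form. From now on, matrices act on $P$.

**Lemma 8 (restart).** *Suppose that an accepted step takes $x_k=(z_k,w_k)\neq0$ to the origin, with final matrix $\bar A\succ-I$. Suppose that $x_k$ is distinct from the other iterates and that $c=w$ near it. Let $u(A)\in P$ and $m(A)\in M$ be smooth near $\bar A$, with $\|u(A)\|=1$. Assume that $w_k=0$ or $m\equiv0$.*

*Then an arbitrarily small perturbation near $x_k$ leaves $x_0,\dots,x_k$ unchanged and makes step $k+1$ have type $(u(A_{k+1}),m(A_{k+1}))$. The point $x_{k+1}$, the difference $A_{k+1}-\bar A$, and the changes in the ratios $\|q_i\|/\|s_i\|$ for $i\le k$ are arbitrarily small.*

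*Proof.* Suppose first that $w_k=0$, and put $\bar u=s_k/\|s_k\|$. Take parameters $\tau\in\mathbb R$, $\zeta\in P$ and $m\in M$. Using a fixed cutoff function, add $\zeta$ to the first block of $F$ near $x_k$, and replace $c$ there by

$$(1+\tau)\{w-\tau m\,\bar u^T(z-z_k)\}.$$

The value $c(x_k)$ is unchanged, so $x_0,\dots,x_k$ are unchanged. The pair $(x_{k+1},A_{k+1})$ depends smoothly on the parameters.

Let $h_z$ be the $z$ component of $h_k$. The point $x_k+h_k$ is near the origin, so $c(x_k+h_k)=\tau m\,\bar u^Th_z$. The vertical step then gives $w_{k+1}=-\ell m$, where

$$\ell=-\tau\,\bar u^Th_z\Big\{1-\frac1{(1+\tau)(1+\tau^2\|m\|^2)}\Big\}.$$

This is nonzero for small $\tau>0$. Since $q_{k+1}=\ell m$, it remains to solve

$$s_{k+1}-\ell\,u(A_{k+1})=0,\qquad m-m(A_{k+1})=0$$

for $(\zeta,m)$. At $\tau=0$, the matrix $B_k$ does not depend on $\zeta$, and

$$s_{k+1}=(I+A_{k+1})^{-1}B_k^{-1}\zeta,$$

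with $A_{k+1}$ independent of $m$. The Jacobian at the solution $(\zeta,m)=(0,m(\bar A))$ is therefore block triangular and nonsingular. The implicit function theorem gives a solution for all small $\tau$.

If $m\equiv0$, leave $c$ unchanged, put $\ell=\tau$, and solve only the first equation. ∎

Now consider cases (c) and (d). We choose $\hat m\in M$ and an orthonormal frame $(n_1,n_2)$ of a plane $P$, and write $C_i=n_i^TC\hat m$ and $D_i=n_i^TD\hat m$. Call the frame *good* if

- $D_1>0$ and $D_2\ne0$, in case (c);
- $|D_2|>|C_2|$, in case (d).

Good frames exist. This is clear in case (c). In case (d), suppose that $|v^TDm|\le|v^TCm|$ for all $v$ and $m$. Then every $Dm$ is a multiple of $Cm$, which forces $D=\kappa C$ with $|\kappa|\le1$. So some pair $(v,\hat m)$ violates this inequality. Take a plane $P$ containing $C\hat m$ and $D\hat m$, and take $n_2$ along the projection of $v$ onto $P$.

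**Lemma 9 (drift).** *Suppose that the condition of Theorem 3 fails in case (c) or (d). Let $(n_1,n_2)$ be good, let $-1<\alpha_1<\alpha_0<0$, and let $\eta>0$. Consider a run that is about to start, or to be restarted from a last iterate with $w=0$, with matrix $\alpha_0n_2n_2^T$.*

*This run can be continued by finitely many accepted steps so that it terminates, from an iterate with $w=0$, with a matrix arbitrarily close to $\alpha_1n_2n_2^T$.*

*Proof.* *One cycle.* Let $\alpha$ range over a compact subset of $(-1,0)$, and let $A$ be near $\alpha n_2n_2^T$. Take a step of type $(u,\theta\hat m)$, with $\theta$ small and $u=n_1\cos\beta+n_2\sin\beta$. Put $b=\theta C\hat m$ and $p=\theta D\hat m$. Write

$$A_+=\lambda n_1'n_1'^T+\alpha'n_2'n_2'^T,$$

with $\lambda$ near $0$ and the primed frame near the original one. Choose $\beta$ so that

$$n_2'^T(b-Au)=0.$$

At $A=\alpha n_2n_2^T$ and $\theta=\beta=0$, this equation holds and its $\beta$ derivative is $-\alpha\ne0$. So it determines $\beta$ smoothly.

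By (17), $z_+$ is a multiple of $n_1'$. If $z_+\ne0$, the run terminates with matrix $\alpha'n_2'n_2'^T$. If $z_+=0$, restart with $m\equiv0$ along the eigenvector near $n_1'$, which gives the same matrix up to an arbitrarily small error. Either way, the cycle uses at most three steps.

*The effect of a cycle.* Take $A=\alpha n_2n_2^T$ exactly, and write $u=n_1'\cos\beta'+n_2'\sin\beta'$. The secant equation $A_+u=p$ and the choice of $\beta$ give

$$\lambda\cos\beta'=n_1'^Tp,\qquad \alpha'\sin\beta'=n_2'^Tp,\qquad \alpha\sin\beta\cos(\beta-\beta')=n_2'^Tb.\tag{18}$$

The determinant formula for BFGS gives

$$\frac{1+\alpha'}{1+\alpha}=\frac{1+\frac{\alpha'-\lambda}{1+\lambda}\sin^2\beta'}{1+\alpha\sin^2\beta}.$$

Hence $\beta,\beta'=O(\theta)$, $\alpha'-\alpha=O(\theta^2)$ and $\lambda=D_1\theta+O(\theta^2)$. Substituting (18), we obtain

$$\log\frac{1+\alpha'}{1+\alpha}=\frac{(n_2'^Tp)^2-(n_2'^Tb)^2}{\alpha}-\frac{(1+\alpha)D_1D_2^2}{\alpha^2}\,\theta^3+O(\theta^4).\tag{19}$$

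The frame turns through the angle

$$\beta-\beta'=\frac{C_2-D_2}{\alpha}\,\theta+O(\theta^2).$$

If $D=C$, then $\alpha'-\alpha=O(\theta^3)$ by (19), and (18) improves this angle to $O(\theta^4)$.

*Blocks of cycles.* If $D=C$, a block is one cycle with $\theta>0$. It decreases $\log(1+\alpha)$ by an amount of exact order $\theta^3$.

Otherwise $C_2\ne D_2$. A block then consists of three cycles, with parameters $\theta$, $-\theta/2$ and $\theta''$. By the intermediate value theorem, we can choose $\theta''=-\theta/2+O(\theta^2)$ so that the frame is restored. By (19), the block changes $\log(1+\alpha)$ by

$$\frac{3(D_2^2-C_2^2)}{2\alpha}\theta^2+O(\theta^3)\quad\text{in case (d)},$$

and by

$$-\frac{3(1+\alpha)D_1D_2^2}{4\alpha^2}\theta^3+O(\theta^4)\quad\text{if }D=-C.$$

Both leading terms are negative.

Let $k_0$ be the starting index. In the $i$th block, use $\theta=\eta'\omega_{k_0+9i}$ with $\eta'$ small. All steps then pass (1). Since $\omega_k$ is nonincreasing, the relevant series still diverges along this subsequence. So finitely many blocks bring $\alpha$ within $O(\eta')$ of $\alpha_1$. When $D=C$, the total rotation is $O(\sum\theta^4)=O(\eta')$, so the frame remains good.

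We have described a finite chain of cycles, each depending continuously on its initial matrix. Lemma 8 links them with arbitrarily small errors. ∎

*Proof of necessity in Theorem 3.* In cases (c) and (d), fix an integer $i\geq2$. Start a run with $\|e_0\|\le1/i$ and $A_0=-n_2n_2^T/i$. Apply Lemma 9 with $\eta=1/i$ and with $\alpha_1$ close to $-1$. Then restart with type $((n_1+n_2)/\sqrt2,\,0)$.

If the matrix were exactly $\alpha_1n_2n_2^T$, formula (17) would give, for the restart point $x_k$,

$$\|x_k\|\le|\ell|,\qquad \|x_{k+2}\|=\frac{|\ell|\,\alpha_1^2}{4(1+\alpha_1)}.$$

By continuity, we can arrange that $\|e_{k+2}\|>i\|e_k\|$. All steps up to this point are accepted for every $\eta\ge1/i$. Build these runs, for all $i$, in one problem. For any $\eta,\varepsilon,\delta$, the two-step ratios of its admissible runs are then unbounded.

In case (b), suppose that $\omega_k\ge\omega_\infty>0$. Take a unit vector $\hat m$ with $C\hat m\neq0$, and let $M=\mathbb R\hat m$ and $P=CM$. Then $C$ and $D$ act as nonzero scalars. Starting from $A=0$, a step of type $(1,\theta)$ and its two successors give

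$$z_1=\ell\nu^{-1}\theta C,\qquad z_2=\frac{\theta D}{1+\theta D}\,z_1,\qquad z_3=0,$$

and the final matrix is $0$. For small $\theta$ we have $\|x_2\|>\frac12|CD|\theta^2\|x_0\|$. Fix such a $\theta\in(0,\omega_\infty/i)$ and repeat this cycle forever, using Lemma 8. The run converges, but not two-step superlinearly. Build one such run for each $i$, with $\|e_0\|\le1/i$, in one problem. ∎

In cases (c) and (d), this proof refutes the uniform contraction. Under a rank condition, the asymptotic rate also fails along a single run.

**Theorem 10.** *Suppose that the condition of Theorem 3 fails. Assume case (c) with $\operatorname{rank}C\ge2$, or case (d) with $d=\operatorname{rank}C=2$. Then there is a $C^\infty$ problem with these $C$ and $D$ such that, for all $\eta\in(0,1]$ and $\varepsilon,\delta>0$, some admissible run converges to $x^*$ with*

$$\limsup_{k\to\infty}\|e_{k+1}\|/\|e_{k-1}\|=\infty.$$

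*Proof.* Take a plane $P\subset\operatorname{range}C$ and $M=C^{-1}P$, with a good frame. We build one run in stages. Stage $i\ge2$ begins with $\|x\|\le1/i$ and with matrix $\alpha_0n_2n_2^T$, where $-1/i<\alpha_0<0$. Apply Lemma 9 with $\eta=1/i$ and with $\alpha_1$ close to $-1$.

Next, restart with $u(A)$ equal to the eigenvector near $n_2$, and with

$$m(A)=2\|C\|\,C^\dagger u(A).$$

Since $\|m\|\ge2$, this step is skipped. Number the new iterates $x_0,x_1,\dots$, and let $(n_1,n_2)$ now denote the actual eigenvectors, with eigenvalues $\lambda\approx0$ and $\alpha\approx\alpha_1$. By (17), $z_1$ is a multiple of $n_2$, and $\|x_0\|\le K\|x_1\|$ with $K$ independent of $\alpha$. Then

$$z_2=\Big(1-\frac1{\alpha+\nu}\Big)z_1,\qquad x_3=0 .$$

Here $\nu$ is arbitrarily close to $1$, so we can arrange that $\|x_2\|>i\|x_0\|$.

To prepare the next stage, add $\sigma n_2^T(z-z_2)$ to the residual $1+z^TDw$ near $x_2$. Also add a multiple of $n_2$ to the first block of $F$ there, chosen so that $x_3$ remains $0$. This multiple is $O(\sigma)$. The last two steps and their secant vectors remain parallel to $n_2$, and the last pair is $(s,y)=(-z_2,-\sigma n_2)$. So the final matrix has eigenvalues $\lambda$ and $\sigma/(n_2^Tz_2)$.

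Choose $\sigma$ so that the second eigenvalue is negative, tiny and different from $\lambda$. A restart with $m\equiv0$ along the eigenvector near $n_1$ removes the first eigenvalue. This leaves a matrix of the form needed for stage $i+1$. Each stage can be made to turn the frame arbitrarily little, so the frame stays good. We keep all iterates of stage $i$ within distance $1/i$ of the origin.

Given $\eta,\varepsilon,\delta$, start at the beginning of a sufficiently late stage. Resetting the counter can only increase the tolerances, so accepted steps remain accepted. Skipped steps have $\|q\|>\|s\|$, so they remain skipped. ∎

## 6. Conclusions

For the local projected structured BFGS iteration with $d\ge2$, we found the exact condition on the schedule in (1) for every pair of cross blocks. Over all problems, the exponent in the usual power schedule may be lowered to any number above $1/2$, and no further. When the secant cross block is a proper fraction of the full one, any schedule tending to zero is safe.

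We have not classified schedules for the DFP and PSB formulas. Outside the rank conditions of Theorem 10, our examples in cases (c) and (d) refute uniform contraction but do not decide the asymptotic rate of each individual run.
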